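\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\na}{\nabla}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Minimax-Optimal High-Probability Non-Convex Stochastic Optimization
under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $(L_0,L_1)$-smoothness and $(\sigma_0,\sigma_1)$-affine noise, variance
reduction reaches an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples
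in expectation. The known guarantee with failure probability $\delta$ needs
almost sure bounds on both the noise and the smoothness. Its leading term also
carries a factor $\log(1/(\delta\epsilon))$ and polynomials in $L_1$ and
$\sigma_1$. We assume only second moments and determine the minimax sample
complexity up to an absolute constant, jointly in $L_0$, $L_1$, $\sigma_0$,
$\sigma_1$, $\epsilon$, $\delta$ and the initial gap $\Delta$, whenever the
accuracy and the noise are non-trivial. The $\epsilon^{-3}$ term is
$\Delta L_0\sigma_0/\epsilon^3$, with no logarithm and no dependence on $L_1$,
$\sigma_1$ or $\delta$. Confidence has two costs: the familiar
$\sigma_0^2\log(1/\delta)/\epsilon^2$, and a second one caused by steep regions
that the noise can hide. The second cost can multiply the whole complexity, and
we identify it including its logarithmic factors. The lower bound holds for all
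randomized algorithms.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=\E\left[f(x,\Xi)\right],
\end{equation}
in which $F$ may be non-convex and is accessed through the gradients
$\na f(\cdot,\Xi)$ of independent samples. The goal is to reach an
$\epsilon$-stationary point, meaning $\|\na F(x)\|\le\epsilon$, from an initial
point whose optimality gap is at most $\Delta$.

Suppose first that the sample gradients have variance at most $\sigma_0^2$ and
are $L_0$-Lipschitz in mean square. Variance reduction then attains the optimal
leading term $\Delta L_0\sigma_0/\epsilon^3$ in expectation
\citep{fang,cutkosky,arjevani}. In many learning problems, however, curvature and
noise both grow with the gradient. This motivates replacing the two constants by
$L_0+L_1\|\na F(x)\|$ \citep{zhangwhy} and $\sigma_0+\sigma_1\|\na F(x)\|$
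\citep{bottou}.

The $\epsilon^{-3}$ rate survives this change \citep{reisizadeh,chen}.
\citet{liu} proved that Normalized STORM also achieves it with probability
$1-\delta$, up to a logarithm. Even for $\sigma_1=0$, the leading term of their
bound is of order
\begin{equation}\label{eq:old}
\frac{\sigma_0\left(\Delta L_0+\Delta^2L_1^2+\sigma_0^2\right)}{\epsilon^3}
\log\frac1{\delta\epsilon},
\end{equation}
and in general its coefficient is a cubic polynomial in $\sigma_1$. Their theorem
assumes that the smoothness and noise bounds hold almost surely. Three questions
remain. Do second moments suffice? Can the logarithm of the horizon be removed,
as \citet{liu} ask? What is the correct dependence on $L_1$, $\sigma_1$ and
$\delta$? We answer all three.

\subsection{Our Contributions}

We prove a high-probability upper bound under second-moment assumptions alone
(Theorem \ref{thm:upper}). It replaces \eqref{eq:old} by
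$\Delta L_0\sigma_0/\epsilon^3$, for every $L_1$, $\sigma_1$ and $\delta$.

We prove a lower bound for all randomized algorithms that matches every term of
the upper bound up to an absolute constant (Theorem \ref{thm:lower}). It includes
the cases $L_0=0$ and $\sigma_0=0$. For fixed problem parameters with
$\sigma_0>0$, all small $\epsilon$ and all $\delta\le1/4$, the complexity is
\[
\Theta\left(\frac{\Delta L_0\sigma_0}{\epsilon^3}
+\frac{\Delta L_1\sigma_0+\sigma_0^2\log(1/\delta)}{\epsilon^2}\right).
\]

We show that confidence is not always this cheap. For example, if $\sigma_0=0$,
$\sigma_1\ge1$ and $L_0\le L_1\epsilon$, the complexity is
\[
\Theta\left(\frac{\sigma_1\Delta L_1}{\epsilon}
\left(1+\frac{\log(1/\delta)}{\log(\Delta L_1/(\sigma_1\epsilon))}\right)\right).
\]
Here $\log(1/\delta)$ multiplies nearly the whole cost of optimization, which can
far exceed the cost $\sigma_1^2$ of estimating one gradient.

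\subsection{Related Work}

\textbf{Generalized $(L_0,L_1)$-smoothness:} The condition is due to
\citet{zhangwhy}, and its first-order form to \citet{zhangimproved}.
\citet{reisizadeh} and \citet{chen} analyze SPIDER under stochastic versions of
it. The closest work to ours is \citet{liu}, whose setting and success criterion
we adopt. \citet{upadhyay} analyze Normalized STORM in expectation under
distance-dependent noise. When only $F$ is assumed to be $(L_0,L_1)$-smooth,
\citet{liang} determine the complexity under bounded moments and show that a
contribution proportional to $\Delta L_1/\epsilon$ is necessary.

\textbf{Variance reduction for stochastic optimization:} We use the recursive
estimator of SARAH and SPIDER \citep{nguyen,fang}. For $L_1=0$, recent bounds
cover heavy tails \citep{fradin} and unknown parameters \citep{jiang} in
expectation. Also for $L_1=0$, \citet{tyurin} report a bound under affine variance
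whose $\epsilon^{-3}$ coefficient is free of $\sigma_1$ and whose $\epsilon^{-2}$
coefficient is linear in it. \citet{luo} give a unified high-probability analysis
of variance-reduced estimators, with logarithmic factors in the horizon and the
confidence. We know of no earlier matching high-probability bounds for the class
studied here.

\textbf{Lower bounds:} One of our hard instances adapts the chains of
\citet{carmon} and \citet{arjevani}. Like \citet{jiang}, we hide each link at a
random position in its own block. Another instance builds on the randomly placed
bumps that \citet{chewi} use for exact gradients in one dimension. What we add
is to hide the bumps by noise, to find their extremal shape, and to flatten the
instances so that they remain admissible when $L_0$ or $\sigma_0$ vanishes.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm,
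$t_+=\max\{t,0\}$, and $1/0=\infty$. We write $\lesssim$, $\gtrsim$ and $\asymp$
for relations that hold up to absolute constants.

\subsection{$(L_0,L_1)$-Smoothness}

\begin{defn}
A differentiable $F$ is $(L_0,L_1)$-smooth if
$\|\na F(x)-\na F(y)\|\le(L_0+L_1\|\na F(x)\|)\|x-y\|$ whenever
$\|x-y\|\le1/L_1$.
\end{defn}

Integration along a segment gives the usual descent inequality.

\begin{lem}[{\citealp[Lemma 2.2]{liu}}]\label{lem:descent}
If $F$ is $(L_0,L_1)$-smooth and $\|x-y\|\le1/L_1$, then
\[
F(y)\le F(x)+\langle\na F(x),y-x\rangle
+\tfrac12(L_0+L_1\|\na F(x)\|)\|x-y\|^2.
\]
\end{lem}

\subsection{Problem Setup}

Both $F$ and $f(\cdot,\Xi)$ are differentiable, and $L_0+L_1>0$. We make four
assumptions.

\textbf{1. Bounded gap:} $F(x_1)-F_*\le\Delta$, where $F_*=\inf F$ and $x_1$ is
the initial point.

\textbf{2. Unbiased gradients:} $\E\na f(x,\Xi)=\na F(x)$ for all $x$.

\textbf{3. Expected $(L_0,L_1)$-smoothness:} whenever $\|x-y\|\le1/L_1$,
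\[
\E\|\na f(x,\Xi)-\na f(y,\Xi)\|^2\le(L_0+L_1\|\na F(x)\|)^2\|x-y\|^2.
\]

\textbf{4. Expected affine noise:}
$\E\|\na f(x,\Xi)-\na F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\na F(x)\|^2$ for all
$x$.

Assumptions 2 and 3 make $F$ itself $(L_0,L_1)$-smooth. Assumptions 3 and 4 are
Assumptions 3B and 4B of \citet{liu}, under which they obtain only a bound in
expectation. The almost sure assumptions of their high-probability theorem imply
ours, after $\sigma_0$ and $\sigma_1$ are multiplied by $\sqrt2$.

In each round, an algorithm chooses at most two points, using past answers and
internal randomness. A fresh sample $\Xi$ is drawn, and the algorithm observes
$\na f(\cdot,\Xi)$ at those points. It \emph{succeeds} if some queried point is
$\epsilon$-stationary. This is the criterion $\min_t\|\na F(x_t)\|\le\epsilon$.

Our analysis tracks the root mean square of the sample gradient,
\[
a(x)=\left(\E\|\na f(x,\Xi)\|^2\right)^{1/2}.
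\]

\begin{lem}\label{lem:a}
Let $s=1+\sigma_1$ and $\Delta_x=F(x)-F_*$. Under Assumptions 1--4:
\begin{enumerate}
\item[(a)] $\|\na F(x)\|\le a(x)\le\sigma_0+s\|\na F(x)\|$;
\item[(b)] $|a(x)-a(y)|\le(L_0+L_1\|\na F(x)\|)\|x-y\|$ if $\|x-y\|\le1/L_1$;
\item[(c)] $a(x)\le\sigma_0+2\sqrt{sL_0\Delta_x}+L_1\Delta_x$.
\end{enumerate}
\end{lem}

Part (c) is a second-moment analogue of the gradient bound in
\citet[Lemma 2.3]{liu}. Inserting that bound into (a) would multiply both
gap-dependent terms by $s$, which is too much for a tight result. The proof is in
Appendix \ref{app:prelim}.

\section{Algorithm and Results}

\subsection{Audited SPIDER}

Algorithm \ref{alg:main} has $T=En$ time slots, grouped into $E$ \emph{epochs} of
$n=4^K$ consecutive slots. The same slots are also grouped into \emph{blocks} of
$P$ consecutive slots, of which the last may be shorter. If an epoch ends early,
its remaining slots are skipped.

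\begin{algorithm}[H]
\caption{Audited SPIDER}\label{alg:main}
\textbf{Input:} $x_1$, smallest floor $\beta_1$, step size $\gamma$, threshold
$B$, integers $J\le K$, $E$, $P$, $R$

$x\gets x_1$

\textbf{for} $j=1$ \textbf{to} $E$ \textbf{do}

\quad $m\gets$ the mean of $n$ fresh gradients at $x$; \quad
$\beta_{j+1}\gets2\beta_j$

\quad\textbf{for} $t=(j-1)n+1$ \textbf{to} $jn$ \textbf{do}

\qquad\textbf{if} $\|m\|<\beta_j$: set
$\beta_{j+1}\gets\max\{\beta_1,\beta_j/2\}$ and end the epoch
\hfill(\emph{stall})

\qquad\textbf{if} \textsc{Audit}$(x,\|m\|)$ raises an alarm: end the epoch

\qquad\textbf{if} $\|m\|<B$ and the block of $t$ has had fewer than $P/24$
pauses: do nothing\hfill(\emph{pause})

\qquad\textbf{else}: set $x'\gets x-\gamma m/\|m\|^2$, draw a fresh $\Xi$, and
set\hfill(\emph{step})

\qquad\qquad $m\gets m+\na f(x',\Xi)-\na f(x,\Xi)$, \quad $x\gets x'$

\medskip
\textsc{Audit}$(x,b)$:

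\quad Draw $k_0=k$ with probability
$p_k=2^{-k-2}(2^{-K}+2^{-J}\one_{k\le J})$ for $1\le k\le K$, and $k_0=0$
otherwise

\quad\textbf{for} $k=k_0$ \textbf{to} $K$ \textbf{do}

\qquad\textbf{if} $4^k$ more samples would bring the audits of this epoch above
$Rn$ samples: \textbf{alarm}\hfill(\emph{cap})

\qquad\textbf{if} the mean of $4^k$ fresh gradients at $x$ has norm at most
$4\cdot2^{K-k}b$: \textbf{return pass}

\quad\textbf{alarm}
\end{algorithm}

The estimator is that of SPIDER. Four choices distinguish the method.

First, the step divides by $\|m\|^2$, as a Polyak step does. An accurate step
therefore gains about $\gamma$, and the variance it adds to $m$ does not grow
with the gradient. This gives the correct dependence on $L_1$.

Second, the audit looks for a gradient much larger than $\|m\|$. Its batch size
is random, as in multilevel Monte Carlo \citep{blanchet}. It costs $O(1)$ samples
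on average when $m$ is accurate, and it is more likely to detect larger errors.

Third, the floor $\beta_j$ carries information about the size of the gradient
from one epoch to the next. It doubles and halves like the radius in a
probabilistic trust-region or line-search method \citep{cartis}.

Fourth, the pauses make the method pass many audits in each block before taking
its longest steps. They are needed only to gain the factor $\log Q$ in
\eqref{eq:T} below.

Unlike Normalized STORM, the method has two loops and averages many samples at
one point. It can still be run on a stream with $O(d)$ memory, since each sample
is evaluated at one or two points and then discarded.

\subsection{Convergence Guarantee}

Define
\begin{gather*}
N_0=\frac{\Delta L_0}{\epsilon^2},\qquad N_1=\frac{\Delta L_1}{\epsilon},\qquad
N=N_0+N_1,\qquad s=1+\sigma_1,\qquad S=s+\frac{\sigma_0}{\epsilon},\\
A=\sqrt{sN},\qquad Q=e+\frac{N_1}{A},\qquad
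D=\log\left(e+\min\left\{N,\frac1{\sigma_1}\right\}\right).
\end{gather*}
Here $N$ is the order of the complexity with exact gradients, and $S$ measures
the noise relative to the target accuracy. The factor $D$ is of constant order
unless $\sigma_1$ is small. Our complexity is
\begin{equation}\label{eq:T}
\cT=NS+\left(\frac{\sigma_0^2}{\epsilon^2}+\Gamma\right)\log\frac1\delta,
\qquad
\Gamma=\frac{sAQ}{D\log Q}=\frac{s\,(e\sqrt{sN}+N_1)}{D\log Q}.
\end{equation}

\begin{thm}\label{thm:upper}
Suppose that Assumptions 1--4 hold, $N\ge s$ and $\delta\in(0,1/4]$. With
suitable parameters, Algorithm \ref{alg:main} always draws $O(\cT)$ samples. With
probability at least $1-\delta$, at least one ninth of its epochs end at a
queried point that is $\epsilon$-stationary.
\end{thm}

The parameters are given in Theorem \ref{thm:full}. The condition $N\ge s$ can
always be met by increasing $\Delta$. For fixed problem parameters we have
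$\Gamma=O(1/\epsilon)$, so the only term of order $\epsilon^{-3}$ is
$\Delta L_0\sigma_0/\epsilon^3$.

If a single output is required, one can validate candidates as in
\citet{ghadimi}. Keep $O(\log(1/\delta))$ randomly chosen epoch endpoints. At
each, take the median norm of $O(\log(1/\delta))$ batch means of size $O(S^2)$.
By the inequalities of Chebyshev and Hoeffding, with probability $1-\delta/2$
every median is within $\frac1{10}\max\{\epsilon,\|\na F\|\}$ of $\|\na F\|$. The
candidate with the smallest median is thus $2\epsilon$-stationary with
probability $1-2\delta$. This costs $O(S^2\log^2(1/\delta))$ further samples,
which we do not claim to be optimal.

\begin{thm}\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Suppose that
$N\ge Cs$, $\sigma_0/\epsilon+\sigma_1\ge1$ and $\delta\in(0,1/4]$. In a suitable
dimension, every randomized algorithm that draws at most $c\cT$ samples fails
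with probability greater than $\delta$ on some instance satisfying Assumptions
1--4.
\end{thm}

The first condition asks that $\epsilon$ be small. The second asks that the noise
not be negligible at the target accuracy, and it holds for all small $\epsilon$
if $\sigma_0>0$. Substituting into \eqref{eq:T} gives the following cases.

\begin{cor}\label{cor:cases}
Under the conditions of Theorem \ref{thm:lower}, the minimax sample complexity is
$\Theta(\cT)$. In particular, it is of order
\begin{enumerate}
\item[(a)] $\Delta L_0\sigma_0\epsilon^{-3}
+(\Delta L_1\sigma_0+\sigma_0^2\log(1/\delta))\epsilon^{-2}$, if $\sigma_0>0$ and
$\epsilon$ is below a threshold that does not depend on $\delta$;
\item[(b)] $\sigma_1N+\sigma_1^{3/2}\sqrt N\log(1/\delta)$, if $\sigma_0=0$,
$\sigma_1\ge1$ and $L_1=0$;
\item[(c)] $\sigma_1N\left(1+\log(1/\delta)/\log(N/\sigma_1)\right)$, if
$\sigma_0=0$, $\sigma_1\ge1$ and $L_0\le L_1\epsilon$.
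\end{enumerate}
\end{cor}

\section{Theoretical Analysis}\label{sec:analysis}

This section explains the arguments and states the main lemmas, which are proved
in Appendix \ref{app:analysis}. Replacing $f(x,\Xi)$ by
$f(\Delta x/\epsilon,\Xi)/\Delta$, we assume in the proofs of both theorems that
\[
\Delta=\epsilon=1,\qquad L_0=N_0,\qquad L_1=N_1,\qquad S=s+\sigma_0.
\]

\subsection{Towards High-Probability Convergence}

A proof that keeps the estimator accurate at all times pays for a union bound. We
instead allow a small constant fraction of the epochs to fail. The difficulty is
that a failed epoch can raise $F$ by far more than a successful one lowers it,
because the gradient can grow exponentially along the path. We must therefore
bound the total damage.

Throughout this subsection the assumptions and parameters are those of Theorem
\ref{thm:full}. In particular, $R$ is a large absolute constant,
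$u=2^J\asymp s$, $U=2^K=\sqrt n\asymp S$, $\beta_1=1$ and $\gamma=32/T$.

A slot is \emph{active} if it is not skipped. Let $x_t$ and $m_t$ be the values
at the start of an active slot, and let $g_t=\na F(x_t)$. The slot is
\emph{accurate} if
\[
\|m_t-g_t\|\le\tfrac15\max\{1,\|g_t\|\}.
\]
An epoch is \emph{good} if it has no alarm and all its active slots are accurate.
Otherwise it is \emph{bad}. At an audited slot, set
\[
r_t=\frac{\|g_t\|}{\|m_t\|},\qquad\rho_t=\frac{a(x_t)}{\|m_t\|},\qquad
\chi_t=-\log\Pr[\text{the audit passes}\mid\text{history}].
\]
Since $\|m_t\|\ge1$ at such a slot, we have $r_t\le\rho_t\le\sigma_0+sr_t$. The
ratio $r_t$ controls the effect of a step.

\begin{lem}\label{lem:step}
A step at slot $t$ changes $a(x)$ by at most $\gamma(N_0+N_1r_t)$ and raises $F$
by at most $2\gamma(1+r_t)$. It adds to $m-\na F(x)$ a conditionally centered
vector with conditional second moment at most $\gamma^2(N_0+N_1r_t)^2$.

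If an audited slot is accurate, then $r_t\le2$, and a step there lowers $F$ by at
least $\gamma/2$. If epoch $j$ stalls at an accurate slot, then
$\|g_t\|\le2\beta_j$.
\end{lem}

The next lemma shows that a harmful step has a proportionally large hazard
$\chi_t$. Let $r_*=32R(U/u)e^{D/8}$.

\begin{lem}\label{lem:audit}
At an audited slot the following hold.
\begin{enumerate}
\item[(a)] If $r_t\le2$, the audit without its cap uses at most $4$ samples in
expectation and raises an alarm with probability at most $2/(R^2n)$.
\item[(b)] If $r_t\ge8$, then $r_t\le96\max\{n,u\rho_t\}\chi_t$.
\item[(c)] If $r_t\ge r_*$, then $\chi_t\ge D/(36u^2)$ and
$r_t\le288u\max\{U,\rho_t\}\chi_t/D$.
\end{enumerate}
\end{lem}

For an interval $I$ of slots, let $\cH(I)$ be the sum of $\chi_t$ over the audits
in $I$ that pass. An alarm ends the epoch, so this sum has an exponential tail.

\begin{lem}\label{lem:hazard}
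If a fixed interval $I$ meets $k$ epochs, then
$\E[e^{\cH(I)/2}\mid\text{history before }I]\le2^k$.
\end{lem}

Only a constant-probability statement is needed about the estimator itself. The
point is that $a(x)$ varies slowly over an epoch, even when the gradient does
not.

\begin{lem}\label{lem:good}
Conditionally on the preceding epochs, an epoch is bad with probability at most
$5/R$.
\end{lem}

Call a step \emph{safe} if $\rho_t\le\bar\rho$, where
\[
\bar\rho=C_2\left(Se^{D/8}Q^{1/4}+AQ^{7/8}\right)
\]
and $C_2$ is a large absolute constant. Lemma \ref{lem:a}(c) alone would give
only $\rho_t\lesssim S+AQ$. The pauses improve the power of $Q$.

\begin{lem}\label{lem:safe}
With probability at least $1-\delta/3$, every step taken from a point with
$F(x_t)-F_*\le2$ is safe.
\end{lem}

If epoch $j$ is bad, let $W_j$ be the sum of $1+r_t$ over its safe steps. If it
is good, let $W_j=0$. We bound this damage with a potential that measures how far
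the floor lags behind $a(x)/U$.

\begin{lem}\label{lem:damage}
With probability at least $1-\delta/3$, we have $\sum_{j=1}^EW_j\le T/64$.
\end{lem}

The last two lemmas support each other: safe steps keep the gap below $2$, and a
gap below $2$ keeps the next step safe. Counting epochs then gives Theorem
\ref{thm:upper}.

\subsection{Towards the Lower Bound}

Assume the conditions of Theorem \ref{thm:lower}. We say that $X$ samples are
\emph{necessary} if the conclusion of that theorem holds with $X$ in place of
$\cT$. We use three families of instances.

\begin{lem}\label{lem:chain}
$N\min\{S,N\}$ samples are necessary.
\end{lem}

The instance is a chain whose links are revealed only by rare samples. If
$L_0=0$, a non-constant admissible function has no stationary point, so the usual
chains cannot be used. Ours ends in a hidden cone, along which the gradient and
the curvature decay together.

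\begin{lem}\label{lem:mean}
$\sigma_0^2\log(1/\delta)$ samples are necessary.
\end{lem}

This is the rare-event argument from mean estimation \citep{devroye}, applied to
a family whose nearly stationary regions are disjoint.

\begin{lem}\label{lem:cliff}
$\Gamma\log(1/\delta)$ samples are necessary.
\end{lem}

Here the function appears to descend forever. It is in fact bounded below,
because narrow cliffs at unknown positions restore the lost height. The
smoothness determines how narrow a cliff can be, which gives the factor $\log Q$.
The noise determines how likely a sample taken on a cliff is to hide it, which
gives the factor $D$.

\section{Conclusion}

We determined the sample complexity of reaching a stationary point with high
probability under expected $(L_0,L_1)$-smoothness and affine variance. Second
moments suffice, the $\epsilon^{-3}$ term has no logarithm, and the cost of
confidence includes a term that does not come from mean estimation.

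The method needs the problem parameters and has large absolute constants. It
would be useful to obtain the same bound with a single loop or without tuning.
Our optimality claim concerns the second-moment class and the criterion
$\min_t\|\na F(x_t)\|\le\epsilon$. It does not cover the almost sure subclass,
the nearly noiseless range $\sigma_0/\epsilon+\sigma_1<1$, or the cost of
selecting one output.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi,
D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic
optimization. \emph{Math. Program.}, 2023.
\bibitem[Blanchet and Glynn(2015)]{blanchet} J.~Blanchet and P.~Glynn. Unbiased
Monte Carlo for optimization and functions of expectations via multi-level
randomization. \emph{Winter Simulation Conference}, 2015.
\bibitem[Bottou et~al.(2018)]{bottou} L.~Bottou, F.~Curtis and J.~Nocedal.
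Optimization methods for large-scale machine learning. \emph{SIAM Review}, 2018.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder and
A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.},
2020.
\bibitem[Cartis and Scheinberg(2018)]{cartis} C.~Cartis and K.~Scheinberg. Global
convergence rate analysis of unconstrained optimization methods based on
probabilistic models. \emph{Math. Program.}, 2018.
\bibitem[Chen et~al.(2023)]{chen} Z.~Chen, Y.~Zhou, Y.~Liang and Z.~Lu.
Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex
optimization. \emph{ICML}, 2023.
\bibitem[Chewi et~al.(2023)]{chewi} S.~Chewi, S.~Bubeck and A.~Salim. On the
complexity of finding stationary points of smooth functions in one dimension.
\emph{ALT}, 2023.
\bibitem[Cutkosky and Orabona(2019)]{cutkosky} A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
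\bibitem[Devroye et~al.(2016)]{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi and
R.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 2016.
\bibitem[Fang et~al.(2018)]{fang} C.~Fang, C.~J.~Li, Z.~Lin and T.~Zhang. SPIDER:
Near-optimal non-convex optimization via stochastic path-integrated differential
estimator. \emph{NeurIPS}, 2018.
\bibitem[Fradin et~al.(2026)]{fradin} A.~Fradin, A.~Sadiev, L.~Condat and
P.~Richt\'arik. Tight lower bounds and optimal algorithms for stochastic
nonconvex optimization with heavy-tailed noise. \emph{AISTATS}, 2026.
\bibitem[Ghadimi and Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first-
and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J.
Optim.}, 2013.
\bibitem[Jiang(2026)]{jiang} W.~Jiang. Adaptive variance reduction under
heavy-tailed gradient noise. arXiv:2612.48054.
\bibitem[Liang and Luo(2026)]{liang} Y.~Liang and L.~Luo. On the complexity of
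finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex
optimization. arXiv:2610.21692.
\bibitem[Liu et~al.(2023)]{liu} Z.~Liu, S.~Jagabathula and Z.~Zhou. Near-optimal
non-convex stochastic optimization under generalized smoothness.
arXiv:2302.06032.
\bibitem[Luo et~al.(2026)]{luo} Z.~Luo, A.~Upadhyay, M.~B.~Sahin, S.~B.~Moon,
A.~Makur and A.~Hashemi. Unified high-probability analysis of stochastic
variance-reduced estimation. arXiv:2605.15388.
\bibitem[Nguyen et~al.(2017)]{nguyen} L.~Nguyen, J.~Liu, K.~Scheinberg and
M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using
stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Reisizadeh et~al.(2023)]{reisizadeh} A.~Reisizadeh, H.~Li, S.~Das and
A.~Jadbabaie. Variance-reduced clipping for non-convex optimization. arXiv
preprint, 2023.
\bibitem[Tyurin et~al.(2026)]{tyurin} A.~Tyurin, Q.~Pham, V.~Khrulkov and
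I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872.
\bibitem[Upadhyay et~al.(2026)]{upadhyay} A.~Upadhyay, A.~Fazla and A.~Hashemi.
Beyond bounded variance: Variance-reduced normalized methods for nonconvex
optimization under Blum--Gladyshev noise. arXiv:2605.15314.
\bibitem[Zhang et~al.(2020a)]{zhangimproved} B.~Zhang, J.~Jin, C.~Fang and
L.~Wang. Improved analysis of clipping algorithms for non-convex optimization.
\emph{NeurIPS}, 2020.
\bibitem[Zhang et~al.(2020b)]{zhangwhy} J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie.
Why gradient clipping accelerates training: A theoretical justification for
adaptivity. \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:a}}

\begin{proof}
Part (a) follows from Jensen's inequality and
$a(x)^2\le\sigma_0^2+(1+\sigma_1^2)\|\na F(x)\|^2$. Part (b) follows from
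Assumption 3 and the triangle inequality in $L^2$.

For (c), fix $G>0$, put $\ell=L_0/G+L_1$, and take $0<\eta<1/\ell$. Starting from
$x$, take exact normalized gradient steps of length $\eta$ until the gradient
norm is at most $G$. Consider a step from a point with gradient norm $g>G$. By
Lemma \ref{lem:descent} it lowers $F$ by at least $\eta g(1-\eta\ell/2)$, and by
(b) it changes $a$ by at most $\eta\ell g$. Since $F$ is bounded below, the
process stops. Applying (a) at the last point gives
\[
a(x)\le\sigma_0+sG+\frac{(L_0/G+L_1)\Delta_x}{1-\eta\ell/2}.
\]
Let $\eta\to0$ and take the infimum over $G$.
\end{proof}

\section{Full Statements of Main Theorems and Proofs}

\subsection{High-Probability Bound}

\begin{thm}\label{thm:full}
Suppose that Assumptions 1--4 hold, $N\ge s$ and $\delta\in(0,1/4]$. Let
$R=2^{41}$, let $C_1$ be a sufficiently large absolute constant, and put
$\lambda=\log(3/\delta)$. Choose
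\[
u=2^J\in[Rs,2Rs),\qquad U=2^K\in[R^2S,2R^2S),\qquad n=U^2.
\]
Let $T=En$ be the smallest multiple of $n$ with
$T\ge C_1(NS+(S^2+\Gamma)\lambda)$, and set
\[
\gamma=\frac{32\Delta}T,\qquad\beta_1=\epsilon,\qquad B=Q^{1/8}\epsilon,\qquad
q=\left\lceil\frac{\lambda+\log(T/s^2)}D\right\rceil,\qquad P=24Ru^2q.
\]
Then Algorithm \ref{alg:main} draws at most $(R+2)T$ samples. With probability at
least $1-\delta$, at least $E/9$ epochs stall at a point with
$\|\na F\|\le2\epsilon$.
\end{thm}

In the proof of this theorem and its lemmas, constants hidden by $\lesssim$ may
depend on $R$ but not on $C_1$, which is chosen last. We first record some
consequences of the parameter choice, with $\Delta=\epsilon=1$.

\begin{lem}\label{lem:par}
We have $se^{D/4}\lesssim A/D$, and hence $s^2\lesssim\Gamma$. If $C_1$ is large
enough, then
\begin{equation}\label{eq:par}
\gamma N\le\frac1{RU},\qquad P\le T,\qquad P\gamma N_0\le A,\qquad
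2304\,\gamma N_1uq\le\frac{\log Q}8.
\end{equation}
\end{lem}

\begin{proof}
Note that $s\le A\le N$, which proves the first claim for $D\le3$. If $D>3$, then
$\min\{N,1/\sigma_1\}=e^D-e\ge e^D/2$. Thus $s\le2$ and
$De^{D/4}\le4e^{D/2}\lesssim\sqrt N\le A$.

The first inequality in \eqref{eq:par} follows from $T\ge C_1NS$. Put
$\iota=D\Gamma q/T=sAQq/(T\log Q)$. Using $P\lesssim s^2q$, $sN=A^2$ and
$N_1\le AQ$, we get
\[
P\lesssim\iota T,\qquad P\gamma N_0\lesssim\iota A,\qquad
\gamma N_1uq\lesssim\iota\log Q.
\]
It therefore suffices to show that $\iota\to0$ as $C_1\to\infty$, uniformly in
the problem parameters.

We have $Dq\le D+\lambda+\log(T/s^2)$. Since $D\Gamma\le sAQ\le4sN$, the first
two terms contribute at most $4/C_1$ to $\iota$. For the third, let
$\nu=T/(sAQ)\ge C_1N/(AQ)\ge C_1/4$. Then $A/s=N/A\le\nu Q$, so
$T/s^2=\nu QA/s\le\nu^2Q^2$. Consequently
\[
\frac{\Gamma\log(T/s^2)}T\le\frac{2\log(\nu Q)}{\nu\log Q}
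\le\frac{2(1+\log\nu)}\nu\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
An epoch uses $n$ samples to initialize $m$, at most $n$ for steps, and at most
$Rn$ for audits. This gives the sample count.

Let $E_{\rm bad}$ be the number of bad epochs. Lemma \ref{lem:good} gives
$\E2^{E_{\rm bad}}\le e^{5E/R}$. For large $C_1$ we have $E\ge20\lambda$, so
\[
\Pr[E_{\rm bad}>E/9]\le e^{5E/R}2^{-E/9}\le e^{-E/20}\le\delta/3.
\]
Hence, with probability at least $1-\delta$, we have $E_{\rm bad}\le E/9$ and the
events of Lemmas \ref{lem:safe} and \ref{lem:damage} both hold. We work on this
event.

By Lemma \ref{lem:step}, steps in good epochs lower $F$, and all the safe steps
in bad epochs together raise it by at most $2\gamma\sum_jW_j\le1$. A first unsafe
step would therefore start at a point with gap at most $2$, contrary to Lemma
\ref{lem:safe}. So all steps are safe.

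Let $E_{\rm full}$ be the number of good epochs that do not stall. Each of their
slots is a step or a pause. There are at most $2T/P$ blocks, and hence at most
$T/12$ pauses. If $E_{\rm full}\ge E/3$, these epochs contain at least $T/4$
steps, which lower $F$ by at least $\gamma T/8=4$. The final gap would be at most
$1+1-4<0$. Thus $E_{\rm full}<E/3$.

The floor starts at $1$ and never falls below $1$. An epoch that does not stall
doubles it, and a stall at a floor above $1$ halves it. So there are no more
epochs of the second kind than of the first. If $E_*$ is the number of good
epochs that stall at floor $1$, it follows that
\[
E\le2E_{\rm full}+2E_{\rm bad}+E_*.
\]
Hence $E_*\ge E/9$. By Lemma \ref{lem:step}, each of these epochs stalls at a
point with $\|\na F\|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:par}, $S^2\lesssim\sigma_0^2/\epsilon^2+\Gamma$, so
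$T=O(\cT)$. Apply Theorem \ref{thm:full} with $\epsilon/2$ in place of
$\epsilon$. This multiplies $N$ by a factor in $[2,4]$, $S$ by at most $2$, and
$Q$ by a factor in $[1,\sqrt2]$, and it does not decrease $D$. Thus $\cT$ grows
by at most an absolute factor.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $C\ge2$. If $S>N$, then $S\le2\sigma_0$ and $NS\le4\sigma_0^2$. In
all cases, therefore,
\[
\cT\lesssim\max\left\{N\min\{S,N\},\ \sigma_0^2\log(1/\delta),\
\Gamma\log(1/\delta)\right\}.
\]
Apply whichever of Lemmas \ref{lem:chain}, \ref{lem:mean} and \ref{lem:cliff}
corresponds to the largest term.
\end{proof}

\section{Missing Proofs in Section \ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
The step has length $\gamma/\|m_t\|\le\gamma\le1/N_1$, and
$(N_0+N_1\|g_t\|)\gamma/\|m_t\|\le\gamma(N_0+N_1r_t)$. The claims about $a$ and
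$m$ now follow from Lemma \ref{lem:a}(b) and Assumptions 2 and 3. By Lemma
\ref{lem:descent}, $F$ changes by at most
\[
-\gamma\frac{\langle g_t,m_t\rangle}{\|m_t\|^2}+\frac{\gamma^2}2(N_0+N_1r_t)
\le2\gamma(1+r_t).
\]
At an accurate audited slot, $\|m_t\|\ge1$ gives
$\|m_t-g_t\|\le\frac15(\|m_t\|+\|m_t-g_t\|)$, so $\|m_t-g_t\|\le\|m_t\|/4$. Then
$r_t\le5/4$, and the change in $F$ is at most
$-3\gamma/4+\gamma^2N\le-\gamma/2$. At an accurate stall, either
$\|g_t\|\le1\le\beta_j$ or $\frac45\|g_t\|\le\|m_t\|<\beta_j$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:audit}}

\begin{proof}
Drop the index $t$, and write $b=\|m_t\|$ and $a=a(x_t)$. At level $k$, the mean
has variance at most $a^2/4^k$ and the threshold is $4\cdot2^{-k}Ub$.

(a) Here $\|g\|\le2b$ and $a\le2Sb\le2Ub/R$. Exceeding the threshold requires an
error of at least $2\cdot2^{-k}Ub$, which has probability at most $R^{-2}$ by
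Chebyshev's inequality. Also $\E4^{k_0}\le1+\sum_{k\ge1}p_k4^k\le2$. The alarm
probability is thus at most
$\E R^{-2(K-k_0+1)}\le R^{-2}\E4^{k_0-K}\le2/(R^2n)$. The expected cost is at
most $2\sum_{i\ge0}(4/R^2)^i\le4$.

(b) Let $\pi$ be the alarm probability without the cap. The cap can only turn a
pass into an alarm, so $\chi\ge-\log(1-\pi)\ge\pi$. Put
\[
y=\max\{8U,4\rho\}/r,\qquad k=\lceil\log_2y\rceil.
\]
Since $r\ge8$ and $1\le\rho/r\le S$, we have $4\le y\le U$ and $2\le k\le K$. At
each level $i\ge k$ the threshold is at most $\|g\|/2$. A pass at that level has
probability at most $4(\rho/r)^24^{-i}\le4^{k-i}/4$, and these bounds sum to at
most $1/3$. Hence $\pi\ge\frac23p_k$. As $2^k<2y$, we obtain
\[
\pi\ge\frac1{12yU},\qquad\text{and}\qquad\pi\ge\frac1{12yu}\quad\text{if }y\le u.
\]
If $r<8U/u$, then $\rho\le\sigma_0+8sU/u\le U$. So $y=8U/r$ and
$\pi\ge r/(96n)$. If $r\ge8U/u$, then $4\rho/r\le\sigma_0u/(2U)+4s\le u$. So
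$y\le u$ and
\begin{equation}\label{eq:pi}
\pi\ge\max\left\{\frac1{12u^2},\ \frac r{96u\max\{U,\rho\}}\right\}.
\end{equation}
Since $uU\le n$, both cases give (b).

(c) If $D\le3$, the claim follows from \eqref{eq:pi}. If $D>3$, then
$\sigma_1\le2e^{-D}$ and $u\le4R$, so $r\ge8Ue^{D/8}$. Every threshold is now at
most $\|g\|/2$. Chebyshev's inequality, Assumption 4 and $\|g\|\ge r$ give
\[
1-\pi\le\sum_{i\ge0}4^{1-i}\left(\frac{\sigma_0^2}{r^2}+\sigma_1^2\right)
\le\frac{16}3\left(\frac{e^{-D/4}}{64}+4e^{-2D}\right)\le e^{-D/4}.
\]
Thus $\chi\ge D/4$, and both claims follow because $r\le\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hazard}}

\begin{proof}
Give each audit in $I$ the factor $e^{\chi_t/2}$ if it passes and $1/2$
otherwise. Give the other slots the factor $1$. If the conditional alarm
probability is $\pi_t$, the factor has conditional mean
$\sqrt{1-\pi_t}+\pi_t/2\le1$. So the product of the factors has conditional mean
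at most $1$. Each epoch has at most one alarm, so this product is at least
$2^{-k}e^{\cH(I)/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:good}}

\begin{proof}
Condition on the preceding epochs. Let $a_0$ be the value of $a(x)$ at the start
of the epoch, and let $\tau$ be its first inaccurate active slot, with
$\tau=\infty$ if there is none. By Lemma \ref{lem:step} and \eqref{eq:par}, each
step before $\tau$ changes $a$ by at most $2/(RU)$. For every active $t\le\tau$
in the epoch, it follows that
\[
a_0\le a(x_t)+\frac{2U}R\le\frac{3U}R\max\{1,\|g_t\|\}.
\]
Put $z=\max\{1,Ra_0/(3U)\}$. If $\tau<\infty$, then $\|m_\tau-g_\tau\|>z/5$.

The error $m-\na F(x)$, stopped at $\tau$ or at the end of the epoch, is a
martingale. Its second moment is at most
\[
\frac{a_0^2}n+n\left(\frac2{RU}\right)^2\le\frac{13z^2}{R^2}.
\]
Hence $\Pr[\tau<\infty]\le325/R^2$.

There are at most $n$ audits before $\tau$, and all have $r_t\le2$. For the
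analysis, complete each of them as if there were no cap. By Lemma
\ref{lem:audit}(a), one of them raises an alarm with probability at most $2/R^2$,
and their total cost exceeds $Rn$ with probability at most $4/R$. Outside these
three events the epoch is good. Finally, $327/R^2+4/R\le5/R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:safe}}

\begin{proof}
There are at most $2T/P\le T/s^2$ blocks. Since $u\le2U/R$, each meets at most
$P/n+2\le q+2\le3Dq$ epochs. Lemma \ref{lem:hazard} and Markov's inequality give,
for every block $I$,
\[
\Pr[\cH(I)>8Dq]\le e^{-Dq}\le\frac{\delta s^2}{3T}.
\]
With probability at least $1-\delta/3$, then, $\cH(I)\le8Dq$ for all blocks.
Assume this, and consider a step at slot $t$ with $F(x_t)-F_*\le2$.

If $\|m_t\|\ge B=Q^{1/8}$, Lemma \ref{lem:a}(c) gives $a(x_t)\le\sigma_0+2AQ$.
So $\rho_t\le\sigma_0+2AQ^{7/8}\le\bar\rho$.

Otherwise the step is preceded by $Ru^2q$ pauses in its block $I$, and each of
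them passed an audit. If they all had $r\ge r_*$, Lemma \ref{lem:audit}(c) would
give $\cH(I)\ge RDq/36>8Dq$. So some pause $t_0<t$ in $I$ has $r_{t_0}<r_*$ and
$\|m_{t_0}\|<B$. It satisfies
\[
a(x_{t_0})\le\sigma_0+sr_*B\lesssim Se^{D/8}Q^{1/8}.
\]
Let $Z=\max\{U,a(x)\}$, which changes only at steps. Apply Lemma \ref{lem:step},
together with Lemma \ref{lem:audit}(c) when $r_i\ge r_*$. A step at slot $i$
increases $Z$ by at most
\[
\gamma(N_0+N_1r_*)+\frac{288\gamma N_1u}D\chi_iZ.
\]
Iterating from $t_0$ to $t$ and using $\cH(I)\le8Dq$ yields
\[
a(x_t)\le\left(U+a(x_{t_0})+P\gamma N_0+P\gamma N_1r_*\right)
\exp(2304\gamma N_1uq).
\]
By \eqref{eq:par}, the exponential is at most $Q^{1/8}$, while $P\gamma N_0\le A$
and $P\gamma N_1r_*\lesssim ur_*\log Q\lesssim Se^{D/8}Q^{1/8}$. Therefore
\[
\rho_t\le a(x_t)\lesssim Se^{D/8}Q^{1/4}+AQ^{1/8}.
\]
The step is safe if $C_2$ is large enough. We fix such a $C_2$, independently of
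$C_1$ and large enough that $\bar\rho\ge U$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:damage}}

\begin{proof}
Let $\cH_j$ be the hazard sum of epoch $j$, and put $h_j=1+\cH_j$. We bound $W_j$
in two ways and then combine the bounds.

\emph{A bound from safety.} Consider a safe step. If $8\le r_t<r_*$, then
$\rho_t\le\sigma_0+sr_*\lesssim Se^{D/8}$, and Lemma \ref{lem:audit}(b) gives
$r_t\lesssim(S^2+sSe^{D/8})\chi_t$. If $r_t\ge r_*$, part (c) gives
$r_t\lesssim s\bar\rho\chi_t/D$. By Lemma \ref{lem:par},
\[
sSe^{D/8}Q^{1/4}\le S^2+s^2e^{D/4}Q^{1/2}\lesssim S^2+\frac{sAQ^{1/2}}D,
\qquad\frac{sAQ^{7/8}}D\lesssim\Gamma.
\]
So there is a number $\Lambda$ with $9n\le\Lambda\lesssim S^2+\Gamma$ such that
$1+r_t\le9+\Lambda\chi_t$ at every safe step. With $\theta=1/(16\Lambda)$, this
gives
\begin{equation}\label{eq:W1}
\theta W_j\le h_j/16.
\end{equation}

\emph{A bound from the floor.} Let $Y_j=\max\{1,a(x)/(U\beta_j)\}$, evaluated at
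the start of epoch $j$, or at the final point if $j=E+1$. Within epoch $j$, let
$Z=\max\{U\beta_j,a(x)\}$. At a step we have $\|m_t\|\ge\beta_j$, so Lemma
\ref{lem:audit}(b) gives
\[
1+r_t\le9+96UZ\chi_t/\beta_j.
\]
By Lemma \ref{lem:step} and \eqref{eq:par}, the step multiplies $Z$ by at most
\[
1+\frac{\gamma N(1+r_t)}Z\le\exp\left(\frac9{Rn}+\frac{96\chi_t}R\right).
\]
Thus $Z\le U\beta_jY_je^{h_j/16}$ throughout the epoch. Summing the bound on
$1+r_t$, and using $\beta_{j+1}\ge\beta_j/2$, we obtain
\begin{equation}\label{eq:W2}
W_j\le96nY_jh_je^{h_j/16},\qquad Y_{j+1}\le2Y_je^{h_j/16}.
\end{equation}

A good epoch does better. If it stalls, its last point has
$a\le2S\beta_j\le U\beta_{j+1}$. If it does not, the floor doubles while $a$
grows by at most $2U/R\le U/2$. In both cases
\begin{equation}\label{eq:Y}
Y_{j+1}\le\max\{1,3Y_j/4\}.
\end{equation}

\emph{The potential.} Let $\Phi_j=1+\theta nY_j$. On a bad epoch, \eqref{eq:W1}
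and \eqref{eq:W2} give
\[
e^{\theta W_j}\Phi_{j+1}-1\le e^{\theta W_j}(\theta W_j+\theta nY_{j+1})
\le98\,\theta nY_jh_je^{h_j/8}\le1100\,\theta nY_je^{\cH_j/4}.
\]
Let $\E_j$ denote expectation given the preceding epochs. By Cauchy--Schwarz and
Lemmas \ref{lem:hazard} and \ref{lem:good},
\[
1100\,\E_j[\one_{\rm bad}e^{\cH_j/4}]\le1100\sqrt{10/R}\le1/400.
\]
On a good epoch, $W_j=0$ and \eqref{eq:Y} holds. Treating $Y_j\ge4/3$ and
$Y_j<4/3$ separately, we conclude that
\[
\E_j[e^{\theta W_j}\Phi_{j+1}]
\le1+\theta n\left(\max\left\{1,\frac{3Y_j}4\right\}+\frac{Y_j}{400}\right)
\le\Phi_j+\frac{\theta n}{300}\le\Phi_je^{\theta n/256}.
\]
Iteration gives $\E\exp(\theta\sum_jW_j)\le\exp(\theta nY_1+\theta T/256)$. By
Lemma \ref{lem:a}(c), $nY_1\le n+U(\sigma_0+3N)\lesssim S^2+SN$. For large $C_1$
we therefore have $nY_1\le T/256$, and also $\theta T\ge128\lambda$. Markov's
inequality now gives
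\[
\Pr\Big[\sum_jW_j>T/64\Big]\le e^{-\theta T/128}\le\delta/3.\qedhere
\]
\end{proof}

\subsection{Common Tools for the Lower Bounds}

Symbols introduced from here on are independent of those in the algorithm. We
construct random instances with initial point $0$. Averaging then gives a fixed
hard instance for each algorithm. All instances have the form
\begin{equation}\label{eq:form}
f(x,z)=\kappa\ell\left[H(x/\ell)+(z/p-1)G(x/\ell)\right],\qquad
z\sim{\rm Bernoulli}(p),
\end{equation}
where $H,G\in C^2$, $\ell>0$, and $\kappa\ge1$ is an absolute constant. We
describe queries in the rescaled variable $x/\ell$. Assumption 2 holds, the
gradient is $\kappa\na H$, and the variance is $\kappa^2(1/p-1)\|\na G\|^2$. Let
$\mu=N_1/N$.

\begin{lem}\label{lem:adm}
The instance \eqref{eq:form} satisfies Assumption 3 if, at every point,
\[
\|\na^2H\|+p^{-1/2}\|\na^2G\|\le\frac{N\ell}{2\kappa}(1-\mu+\mu\|\na H\|).
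\]
\end{lem}

\begin{proof}
The condition gives
$(\E\|\na^2f(x,z)\|^2)^{1/2}\le\frac12(N_0+N_1\|\na F(x)\|)$, and hence the same
bound on $\|\na^2F(x)\|$. By Gr\"onwall's inequality, $N_0+N_1\|\na F\|$ grows by
a factor of at most $e^{1/2}<2$ along a segment of length at most $1/N_1$.
Integrate $\na^2f$ along the segment and apply Minkowski's inequality.
\end{proof}

Note that $1-\mu+\mu\|\na H\|\ge\min\{1,\|\na H\|\}$.

Let $\phi(t)=t$ for $t\ge0$ and $\phi(t)=\tanh t$ for $t<0$. This function is
$C^2$, with $\phi>-1$, $0<\phi'\le1$ and $|\phi''|\le2\phi'$. Fix a smooth
non-decreasing $\eta$ that equals $0$ on $(-\infty,1/4]$ and $1$ on
$[1/2,\infty)$, and let $\vartheta(t)=2\int_0^t\eta(2t')\,dt'$. For $y\in\R^d$
and a unit vector $v$, define
\[
\omega(y)=\sqrt{1+\|y\|^2},\qquad\tau_v(y)=\frac{\langle v,y\rangle}{\omega(y)},
\qquad\Theta_v(y)=\vartheta\left(\langle v,y\rangle-\omega(y)/4\right).
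\]
These functions have first and second derivatives bounded by absolute constants.
Moreover, $\Theta_v\ge0$, and $\Theta_v=0$ where $\tau_v\le1/4$. We have
$\na\Theta_v=b(v-\na\omega/4)$ for some $b\in[0,2]$, with $b=2$ where
$\tau_v\ge1/2$.

A \emph{key} is a uniformly random standard basis vector $v$ of $\R^d$. For each
fixed $y$,
\begin{equation}\label{eq:key}
\Pr[|\tau_v(y)|\ge1/8]\le64/d.
\end{equation}

\begin{lem}\label{lem:gadget}
Let $1\le\alpha\le\bar\alpha$ and $0\le b\le2$. If $\tau_v(y)\le1/2$ or $b=2$,
then
\[
\xi=\na\omega(y)-\alpha\na\tau_v(y)-b(v-\na\omega(y)/4)
\]
has norm at least a positive constant that depends only on $\bar\alpha$.
\end{lem}

\begin{proof}
Write $\tau=\tau_v(y)$. From $\na\tau_v=(v-\tau\na\omega)/\omega$, the components
of $\xi$ along and orthogonal to $v$ satisfy
\[
\langle\xi,v\rangle=\tau-b\left(1-\frac\tau4\right)
-\frac{\alpha(1-\tau^2)}\omega,\qquad
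\|\xi_\perp\|=\left|1+\frac b4+\frac{\alpha\tau}\omega\right|
\sqrt{1-\tau^2-\omega^{-2}}.
\]
If $b=2$, then $\langle\xi,v\rangle\le-1/2$. In the other case, view the two
expressions as continuous functions of $(\tau,1/\omega,\alpha,b)$ on the compact
set given by $\tau\le1/2$, $1/\omega\ge0$, $\tau^2+\omega^{-2}\le1$ and the
ranges of $\alpha$ and $b$. It suffices to show that they have no common zero. If
the first vanishes, then $\tau\ge0$. If the second also vanishes, then
$1/\omega=\sqrt{1-\tau^2}$. But then the first is at most
$\tau-(1-\tau^2)^{3/2}\le\frac12-(\frac34)^{3/2}<0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}

\begin{proof}
\emph{The objective.} Use blocks $y_1,\dots,y_M\in\R^d$ and independent keys
$v_1,\dots,v_M$. Put $\tau_i=\tau_{v_i}(y_i)$, $\eta_i=\eta(\tau_i)$ and
$\eta_0=1$. Define
\[
\Psi=2M+\sum_{i=1}^M\left[\omega(y_i)-\eta_{i-1}(1+\tau_i)\right]
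-\Theta_{v_M}(y_M),\qquad H=M\phi(\Psi/M),\qquad\varrho=\phi'(\Psi/M).
\]
Then $H(0)-\inf H\le4M$. Where $\tau_M\le1/4$, we have $\Psi\ge M$, so $H=\Psi$
and $\varrho=1$. Each summand of $\Psi$ has bounded derivatives and involves at
most two consecutive blocks. Hence $\|\na\Psi\|\lesssim\sqrt M$ and
$\|\na^2\Psi\|\lesssim1$.

Let $i$ be the first index with $\tau_i\le1/2$, or $i=M$ if there is none. Then
$\eta_{i-1}=1$. The gradient of $\Psi$ in block $i$ satisfies the conditions of
Lemma \ref{lem:gadget}, with $\alpha=1+\eta'(\tau_i)(1+\tau_{i+1})$ if $i<M$ and
$\alpha=1$ if $i=M$. So $\|\na\Psi\|\gtrsim1$ everywhere. The chain rule gives
\[
\|\na H\|\gtrsim\varrho,\qquad
\|\na^2H\|\le\varrho\left(\|\na^2\Psi\|+2\|\na\Psi\|^2/M\right)\lesssim\varrho.
\]

\emph{The noise.} Following the cutoff idea of \citet{arjevani}, set
\[
\Sigma_j=\sum_{k\ge j}\eta(2\tau_k),\qquad
G=-\sum_{j=1}^M\eta_{j-1}(1-\eta(\Sigma_j))\tau_j.
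\]
The $j$th term is supported where $\Sigma_j\le1/2$ and, if $j>1$, where
$\tau_{j-1}\ge1/4$. These closed sets are disjoint, because $\tau_{k-1}\ge1/4$
forces $\Sigma_j\ge1$ for all $j<k$. Each $\Sigma_j$ is non-negative and has a
bounded Hessian, so $\|\na\Sigma_j\|^2\lesssim\Sigma_j$. It follows that $G$ has
bounded first and second derivatives. On its support $\tau_M<1/4$, so
$\|\na G\|+\|\na^2G\|\lesssim\varrho$ everywhere.

\emph{Scaling.} Choose $\kappa$ so that $\|\na F\|\ge2\varrho$. Take
\[
\frac1p=\min\left\{1+c_1(\sigma_0^2+\sigma_1^2),\ (c_2N)^2\right\},\qquad
\ell=\frac{C_3}{N\sqrt p},\qquad M=\lfloor c_2N\sqrt p\rfloor\ge1.
\]
For large $C_3$, Lemma \ref{lem:adm} gives Assumption 3. For small $c_2$, the gap
is at most $4\kappa\ell M\le1$. The condition $N\ge Cs$ ensures that $p\le1$. For
small $c_1$, the variance is at most $(\sigma_0^2+\sigma_1^2)\varrho^2$. Since
$\varrho\le\min\{1,\|\na F\|\}$, Assumption 4 holds.

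\emph{Information.} For $i\le M$, let $\mathcal O_i$ be the open set on which
$|\tau_k|<1/8$ for all $k\ge i$. On $\mathcal O_i$ we have $\|\na F\|\ge2$, and
the formulas for $H$ and $G$ reduce to ones that involve only $v_1,\dots,v_i$. In
both, $v_i$ appears only through the term $-\eta_{i-1}\tau_i$. So $H-G$, which is
the sample function for $z=0$, involves only $v_1,\dots,v_{i-1}$.

Consider an algorithm with $T\le M/(4p)$ rounds. By Markov's inequality,
$\sum_tz_t<M$ with probability at least $3/4$. Condition on such a sequence and
on the internal randomness, and put $i_t=1+\sum_{t'<t}z_{t'}\le M$. Simulate the
algorithm, answering round $t$ with the reduced formula for $\mathcal O_{i_t}$.
By induction, the simulated queries of round $t$ depend only on
$v_1,\dots,v_{i_t-1}$. By \eqref{eq:key}, with probability at least $1-128TM/d$
they lie in $\mathcal O_{i_t}$ for every $t$. In that case the simulated and real
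runs coincide, and the algorithm fails. For large $d$, the failure probability is
at least $1/2$. Finally, $M/(4p)\gtrsim N/\sqrt p\gtrsim N\min\{S,N\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}

\begin{proof}
We may assume that $\sigma_0>0$. For $y=(y^1,\dots,y^d)\in\R^d$, let
$\zeta_j=y^j-\frac45\omega(y)$. At most one $\zeta_j$ is positive at any point.
Let $\psi(t)=t+\phi(-t)$. This function vanishes for $t\le0$ and satisfies
$0\le\psi'<1$. For a uniformly random index $i$, define
\[
H_0=\tfrac45\omega+\sum_j\psi(\zeta_j),\qquad
H=H_0-y^i=\phi(-\zeta_i)+\sum_{j\ne i}\psi(\zeta_j),\qquad G=-y^i.
\]
Then $H(0)-\inf H\le2$. Put $\varrho=\phi'(-\zeta_i)$. Where $\zeta_i>0$, we have
$H=\phi(-\zeta_i)$ and $\partial_iH\le-\varrho/5$. Elsewhere $\varrho=1$ and
\[
\partial_iH=-1+\frac45\Big(1-\sum_{j\ne i}\psi'(\zeta_j)\Big)\frac{y^i}\omega
\le-\frac15.
\]
In both regions, $\|\na^2H\|\lesssim\varrho\lesssim\min\{1,\|\na H\|\}$.

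Take $\kappa=6$, $p=36/(36+\sigma_0^2)$ and $\ell=C_3/N$ with $C_3$ large. The
variance equals $\sigma_0^2$. Since $\na^2G=0$, Lemma \ref{lem:adm} applies. The
gap is at most $12\ell\le1$ because $N\ge C$. Every point with $\zeta_i\le0$ has
$\|\na F\|>1$.

If $T\le\sigma_0^2\log(1/\delta)/72$, all $T$ samples have $z=0$ with probability
\[
(1-p)^T\ge e^{-36T/\sigma_0^2}\ge\sqrt\delta\ge2\delta.
\]
On this event every answer is $\kappa\na H_0$, so the queries are independent of
$i$. The conditional probability that some query has $\zeta_i>0$ is at most
$2T/d$. For $d>4T$, the algorithm fails with probability greater than $\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cliff}}

\begin{proof}
Let $M=c_2N/s$, where $c_2\le1$ is a small absolute constant chosen below. By the
condition $N\ge Cs$, we may assume that $M\ge100$.

\emph{The cliffs.} Define, by continuity if $\mu=0$,
\[
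w=\frac2\mu\arsinh(\mu\sqrt M)\in[1,2\sqrt M],\qquad
h_0(x)=\frac{\sinh(\mu(w-|x|)_+)}\mu.
\]
Direct calculation gives $\int h_0=4M$, $\max h_0=2\sqrt{M(1+\mu^2M)}$, and
$|h_0'|\le1+\mu h_0$ almost everywhere. Let $h$ be the convolution of $h_0$ with
a smooth probability density on $[-1,1]$. Draw $o$ uniformly from $[0,M]$, call
the points $o+kM$ with $k\ge0$ the \emph{centers}, and set
\[
V(x)=\sum_{k\ge0}\int_{-\infty}^xh(t-o-kM)\,dt.
\]
Since $w+10<M/2$, the bumps have disjoint supports. Counting them and using the
properties of $h_0$, we get
\begin{equation}\label{eq:V}
|V(x)-4x_+|\le6M,\qquad0\le V'\le4\max\{\sqrt M,\mu M\},\qquad|V''|\le1+\mu V'.
\end{equation}
The middle bound implies $(1+V')^2/M\lesssim1+\mu V'$.

Let $\Pi:\R\to[0,1]$ be a smooth function that equals $1$ within distance $w+1$
of a center and $0$ beyond distance $w+10$ from all centers, with $|\Pi'|\le1/4$
and $|\Pi''|\lesssim1$.

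\emph{The objective.} Take an independent key $v$. On $\R\times\R^d$, define
\begin{gather*}
\Psi_0=7M-x+\omega(y),\qquad\Psi_1=V(x)-\Pi(x)\tau_v(y),\qquad
\Psi=\Psi_0+\Psi_1-\Theta_v(y),\\
H=M\phi(\Psi/M),\qquad\varrho=\phi'(\Psi/M).
\end{gather*}
Then $H(0)-\inf H\le15M$. We have $\partial_x\Psi=-1+V'-\Pi'\tau_v$. If
$\Pi(x)<1$, then $V'=0$ and $|\partial_x\Psi|\ge3/4$. If $\Pi(x)=1$, Lemma
\ref{lem:gadget} gives $\|\na_y\Psi\|\gtrsim1$. Together with
$|\partial_x\Psi|\ge V'-5/4$, this shows that $\|\na\Psi\|\asymp1+V'$. By
\eqref{eq:V} and the chain rule,
\begin{equation}\label{eq:H3}
\|\na H\|\asymp\varrho(1+V'),\qquad
\|\na^2H\|\lesssim\varrho(1+\mu V')\lesssim1-\mu+\mu\|\na H\|.
\end{equation}

\emph{The noise.} Let $\Omega(x)=\sqrt{M^2+x^2}$ and
\[
G=\Psi_1\cdot\left(1-\eta(\Theta_v/\Omega)\right).
\]
By \eqref{eq:V}, $\Psi_0+\Psi_1\ge M+|x|\ge\Omega$. On the support of $G$ we have
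$\Theta_v\le\Omega/2$, so $\Psi>0$ and $\varrho=1$ there. On the same set, the
cutoff factor has first and second derivatives of size $O(1/\Omega)$. Also
$|\Psi_1|\lesssim\Omega$, $\|\na\Psi_1\|\lesssim1+V'\lesssim M$ and
$\|\na^2\Psi_1\|\lesssim1+\mu V'$. The product rule gives
\begin{equation}\label{eq:G3}
\|\na G\|\lesssim\min\{\|\na H\|,M\},\qquad
\|\na^2G\|\lesssim\varrho(1+\mu V').
\end{equation}

\emph{Scaling.} Choose $\kappa$ so that $\|\na F\|\ge2\varrho$. Let
$\bar\sigma=\max\{\sigma_1,1/N\}$, and take
\[
1/p=1+c_1\bar\sigma^2,\qquad\ell=C_3s/N,
\]
where $c_1\le1$. Since $p^{-1/2}\le2s$, Lemma \ref{lem:adm} applies for large
$C_3$ by \eqref{eq:H3} and \eqref{eq:G3}. For small $c_2$, the gap is at most
$15\kappa\ell M\le1$. It remains to check Assumption 4, for which we take $c_1$
small. If $\bar\sigma=\sigma_1$, then \eqref{eq:G3} bounds the variance by
$\sigma_1^2\|\na F\|^2$. Otherwise $\sigma_1<1/N\le1/2$, so $\sigma_0\ge1/2$ by
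hypothesis. Then \eqref{eq:G3} and $M\le N$ bound the variance by
$1/4\le\sigma_0^2$.

\emph{Information.} Where $|\tau_v(y)|<1/8$, we have $\|\na F\|\ge2$, and the
answer of the oracle is $\kappa(\na\Psi_0+(z/p)\na\Psi_1)$. This equals
$\kappa\na\Psi_0$ unless $z=1$ and $x$ is within distance $w+10$ of a center.

Simulate $T$ rounds of the algorithm, always answering $\kappa\na\Psi_0$. The
simulated queries are independent of $o$, $v$ and the samples. Let $X$ count the
rounds that have a query within distance $w+10$ of a center. Then
$\E X\le2T(2w+20)/M\le44wT/M$. If $z=0$ in all these rounds and every simulated
query has $|\tau_v|<1/8$, the real run equals the simulated one and fails. By
Jensen's inequality and \eqref{eq:key}, the failure probability is at least
\[
\E(1-p)^X-\frac{128T}d\ge(1-p)^{44wT/M}-\frac{128T}d.
\]
Since $\sqrt\delta\ge2\delta$, this exceeds $\delta$ for large $d$ whenever
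\begin{equation}\label{eq:last}
T\le\frac{M\log(1/\delta)}{88w\log(1/(1-p))}.
\end{equation}

We finally evaluate \eqref{eq:last}. Treating $\sigma_1\ge1$ and $\sigma_1<1$
separately gives
\[
\log\frac1{1-p}=\log\left(1+\frac1{c_1\bar\sigma^2}\right)\lesssim\frac D{s^2}.
\]
Since $M\le N/s$ and $\mu\sqrt{N/s}=Q-e$, we also have
\[
w\le2\sqrt{\frac Ns}\,\frac{\arsinh(Q-e)}{Q-e}
\lesssim\sqrt{\frac Ns}\,\frac{\log Q}Q.
\]
The right side of \eqref{eq:last} is therefore at least a constant multiple of
\[
\frac{s^2}D\sqrt{\frac Ns}\,\frac Q{\log Q}\log\frac1\delta
=\Gamma\log\frac1\delta.\qedhere
\]
\end{proof}

\end{document}
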